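# Optimal Rates of Stochastic Approximation with Non-Fading Noise in the Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

We seek the root of an unknown strongly monotone Lipschitz map $G:\mathbb R^d\to\mathbb R^d$ from the observations

$$Y_i=G(x_i+\xi_i),\qquad i=1,\dots,n. \tag{1}$$

The map has Hölder smoothness $\beta\ge1$, and its root lies in a known ball. The experimenter chooses the points $x_i$, possibly at random. The errors $\xi_i$ are unobserved martingale-differences of unknown law, independent of the current randomization, with bounded moments of some order $p>d+2$. They need not tend to zero.

For every fixed $d$ we find the minimax mean error up to a constant factor. It is $n^{-1/2}$ for $d=1$ and $n^{-\beta/(2\beta+d)}$ for $d\ge2$. If $G$ is a gradient, it improves to $(\ln n/n)^{1/2}$ for $d=2$ and to $n^{-\beta/(2\beta+d-2)}$ for $d\ge3$. The main tool is an estimate for differences of solutions of the Monge–Ampère equation with possibly discontinuous right-hand sides.

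## 1 Introduction

In the problem of Robbins and Monro [14] the error is added to the value of the unknown map. The root of a strongly monotone map can then be found with error of order $n^{-1/2}$ in every dimension, without knowledge of the noise law (cf. [13]).

Motivated by credibility theory, Rodkina and Lynch [15] placed the error inside the argument and studied the scalar procedure

$$x_{i+1}=x_i+\alpha_i g(x_i+\xi_{i+1}). \tag{2}$$

Their stability theorems require $\sum\alpha_i=\infty$ and $\sum\alpha_i\mathsf E(\xi_{i+1}^2\mid\mathcal F_i)<\infty$, which excludes errors of constant variance. Earlier, Dupač and Král [5] treated errors in the argument that can be reduced at a cost. Some restriction is needed for (2): with identically distributed errors it tracks a root of $x\mapsto\mathsf Eg(x+\xi)$, which in general is not a root of $g$.

This leaves the counterpart of the Robbins–Monro question. If the noise in the argument does not fade, can any procedure find the true root, and how fast? We answer it for strongly monotone Lipschitz maps $G=-g$ of smoothness $\beta\ge1$, under conditions (3)–(5) below. Theorems 1–3 show that the minimax mean error has the following order $r_n$.

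| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| monotone maps | $n^{-1/2}$ | $n^{-\beta/(2\beta+2)}$ | $n^{-\beta/(2\beta+d)}$ |
| gradient maps | $n^{-1/2}$ | $(\ln n/n)^{1/2}$ | $n^{-\beta/(2\beta+d-2)}$ |

Thus the root can always be found, but moving the noise into the argument creates a curse of dimension.

For $\beta=1$ the second row is the standard class of strongly convex functions with Lipschitz gradient, with any fixed condition number greater than one. In dimension $d\ge3$, locating the minimizer within $\varepsilon$ takes order $\varepsilon^{-d}$ queries, against $\varepsilon^{-d-2}$ for a general monotone map. With Gaussian noise, order $\varepsilon^{-d}$ is needed merely for one perturbed point to land within $\varepsilon$ of the minimizer. Our procedure achieves this order although it never sees where a query lands.

The closest earlier work comes from two other fields. In econometrics, $G^{-1}(Y)=x+\xi$ is a transformation or simultaneous equations model. For independent identically distributed errors, root-$n$ estimation in dimension one is due to Horowitz [7], and identification in higher dimensions was studied in [12] and [3]. Our weighting by the inverse design density, and our estimator for $d=1$, are taken from Lewbel [10]. The new results concern $d\ge2$. The exponent in the first row is that of pointwise nonparametric regression (cf. [17]).

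The exponents in the second row occur in the $L^2$ estimation of optimal transport maps [8], [1]. Manole, Balakrishnan, Niles-Weed and Wasserman [11] obtained the corresponding pointwise rate, with an arbitrarily small loss in the exponent. They work on the torus, with a known source law, for $d\ge3$ and, in our notation, $\beta>3$. Recent stability bounds for transport potentials are in [9]. Here the noise law is unknown, and we need a pointwise bound without loss, down to $\beta=1$ and including $d=2$.

When $\beta=1$, the linearized Monge–Ampère equation has merely measurable coefficients. Lemma 3 shows that the operator governing the difference of two solutions nevertheless admits an $L^2$ estimate for second derivatives. Lemma 6 then uses the zero mean of the noise in place of the missing boundary conditions.

Our results concern the number of observations. The estimator for gradient maps is not recursive, and we make no claim about its computational cost. The condition $p>d+2$ is not claimed to be necessary.

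## 2 Definitions and Auxiliary Lemmas

Fix $d\ge1$, $\beta\ge1$, $0<\lambda<\Lambda$, $K>0$ and $p>d+2$. Unless stated otherwise, positive constants $c,C$ depend only on these numbers. We write $B_r$ for the ball of radius $r$ about $0$, $\|\cdot\|_{B_r}$ for the norm of $L^2(B_r)$, and $\|\cdot\|$ for the $L^2$ norm over the whole domain. Sums over radii $r$ or $s$ run over dyadic numbers, that is, integer powers of $2$.

Let $\mathcal G_\beta$ be the class of maps $G$, with root $\theta$, such that

$$\langle G(u)-G(v),u-v\rangle\ge\lambda|u-v|^2,\qquad |G(u)-G(v)|\le\Lambda|u-v|,\qquad|\theta|\le1. \tag{3}$$

If $\beta>1$, we also require, with $\ell=\lceil\beta\rceil-1$,

$$|D^jG|\le K\quad(2\le j\le\ell),\qquad|D^\ell G(u)-D^\ell G(v)|\le K|u-v|^{\beta-\ell}. \tag{4}$$

Let $\mathcal P_\beta$ consist of the gradients in $\mathcal G_\beta$. For $d=1$ the two classes coincide.

At step $i$ a *procedure* draws a random seed $U_i$, chooses $x_i$ as a function of $U_1,\dots,U_i,Y_1,\dots,Y_{i-1}$, and observes (1). After $n$ steps it returns an estimate $\hat\theta_n$. We assume that $(U_i,\xi_i)$ is adapted to a filtration $\{\mathcal F_i\}$ and that

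$$\mathsf E(\xi_i\mid\mathcal F_{i-1})=0,\qquad\mathsf E|\xi_i|^p\le K,\qquad U_i\text{ is independent of }\mathcal F_{i-1}\vee\sigma(\xi_i). \tag{5}$$

The law of $\xi_i$ may therefore depend on all earlier queries and observations.

For $b>0$, call a function *$b$-smooth* if on $B_5$ its derivatives of order less than $b$ are bounded by $C$, and the highest of them are Hölder with exponent $b+1-\lceil b\rceil$ and constant $C$. For $b=0$ we require only boundedness by $C$.

By (3), $G$ has a Lipschitz inverse $H$, and $\theta=H(0)$. Put

$$\rho=\det DH,\qquad z=(\rho,\rho H).$$

Then $\Lambda^{-d}\le\rho\le\lambda^{-d}$. By (4) and the inverse function theorem, $H$ is $\beta$-smooth and $z$ is $(\beta-1)$-smooth.

All our procedures draw the $x_i$ independently from the density $q(x)=c(1+|x|)^{2-p}$. They use the $\mathbb R^{1+d}$-valued measure

$$\hat z=\frac1n\sum_{i=1}^n\frac{(1,x_i)}{q(x_i)}\,\delta_{Y_i}. \tag{6}$$

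**LEMMA 1.** If $\phi\in L^2$ is a Borel function vanishing outside $B_5$, then

$$\mathsf E\Big|\int\phi\,d\hat z-\int\phi z\Big|^2\le\frac Cn\|\phi\|^2. \tag{7}$$

The same holds for the observations $n+1,\dots,2n$ and an $\mathcal F_n$-measurable $\phi$, with $\|\phi\|$ replaced by a nonrandom upper bound.

**PROOF.** Let $V_i=(1,x_i)\phi(Y_i)/q(x_i)$. Given $\mathcal F_{i-1}$ and $\xi_i$, the mean of $V_i$ is $\int(1,u-\xi_i)\phi(G(u))\,du$. By (5) and the substitution $u=H(y)$, we get $\mathsf E(V_i\mid\mathcal F_{i-1})=\int\phi z$.

The function $\phi(G(u))$ vanishes for $|u|>1+5/\lambda$. Hence

$$\mathsf E(|V_i|^2\mid\mathcal F_{i-1},\xi_i)\le C\int(1+|u-\xi_i|)^p\phi^2(G(u))\,du\le C(1+|\xi_i|)^p\|\phi\|^2 .$$

Orthogonality of martingale-differences gives both assertions. ∎

Fix an even kernel $\eta\in C_c^\infty(B_1)$ with integral $1$ whose moments of orders $1,\dots,\lceil\beta\rceil$ vanish. If $\beta=1$, take $\eta\ge0$. Put $\eta_h=h^{-d}\eta(\cdot/h)$. For $k=1,2$ define

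$$\|f\|_{-k,r}=\sup\Big\{\int f\phi:\ \phi\in C_c^\infty(B_r),\ \|D^k\phi\|\le1\Big\},\qquad N_k(f,r)=r^{-d/2}\|f\|_{-k,r}.$$

For vector functions we add the squared norms of the components. Poincaré's inequality gives $N_2(f,r)\le CrN_1(f,r)$.

**LEMMA 2.** Let $h\le1$ and $h\le r\le4$. Then

$$\mathsf E\,N_k\big((\hat z-z)*\eta_h,r\big)^2\le\frac Cn\begin{cases}r^{2k-d},&d<2k,\\ \ln(2r/h),&d=2k,\\ h^{2k-d},&d>2k.\end{cases} \tag{8}$$

For every $(\beta-1)$-smooth function $\nu$,

$$N_2(\nu-\nu*\eta_h,r)\le Ch^{\beta+1},\qquad N_1(\nu-\nu*\eta_h,r)\le Ch. \tag{9}$$

**PROOF.** Let $\{\phi_j\}$ be an orthonormal basis of $W_0^{k,2}(B_r)$ for the norm $\|D^k\phi\|$. By Lemma 1, the left side of (8) is at most

$$\frac C{nr^d}\int_{B_{r+h}}\sum_j(\phi_j*\eta_h)^2(y)\,dy .$$

The integrand is the squared norm of the functional $\phi\mapsto\phi*\eta_h(y)$. By the Plancherel, Cauchy–Schwarz and Poincaré inequalities, it is at most

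$$C\int|\hat\eta(h\omega)|^2(r^{-1}+|\omega|)^{-2k}\,d\omega,$$

where $\hat\eta$ is the Fourier transform of $\eta$. This gives (8).

Taylor's formula gives

$$\int\nu\,(\phi*\eta_h-\phi)=h^2\sum_{i,j}\int_0^1(1-t)\int\partial_{ij}\phi(y)\int\nu(y-thu)u_iu_j\eta(u)\,du\,dy\,dt .$$

The innermost integral is $O(h^{\beta-1})$ by the choice of $\eta$. Also $\int|D^2\phi|\le Cr^{d/2}\|D^2\phi\|$. This proves the first bound in (9). The second follows from $\int|\phi*\eta_h-\phi|\le Ch\int|\nabla\phi|$. ∎

The remaining lemmas are deterministic, and in them $d\ge2$. Let $\Phi,\Psi$ be smooth functions on $\mathbb R^d$ with

$$\Lambda^{-1}I\le D^2\Phi\le\lambda^{-1}I,\qquad\Lambda^{-1}I\le D^2\Psi\le\lambda^{-1}I. \tag{10}$$

Put $w=\Psi-\Phi$ and, for $0\le t\le1$,

$$\Phi_t=\Phi+tw,\qquad S_t=D^2\Phi_t,\qquad\rho_t=\det S_t,\qquad A_t=\rho_tS_t^{-1}.$$

Further, put

$$\bar\rho=\int_0^1\rho_t\,dt,\qquad A=\int_0^1A_t\,dt,\qquad f=\rho_1-\rho_0,\qquad e=\rho_1\nabla\Psi-\rho_0\nabla\Phi .$$

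The cofactor matrix of a Hessian has divergence-free rows. Writing $A:M=\operatorname{tr}(AM)$, we therefore have

$$Lv:=A:D^2v=\operatorname{div}(A\nabla v),\qquad Lw=f. \tag{11}$$

The operator $L$ is symmetric and uniformly elliptic, and it annihilates affine functions.

We use three standard facts about such operators [6, Chapter 8].

- In a ball of radius at most $4$, the equation $Lv=g$ with smooth $g$ and zero boundary values has a smooth solution, and $\|v\|\le C\|g\|$.
- (De Giorgi–Nash.) If $Lv=0$ in $B_{1/2}$, then $\|v\|_{C^{0,\epsilon}(B_{1/4})}\le C\|v\|_{B_{1/2}}$, where $\epsilon>0$ and $C$ depend only on $d$ and the ellipticity bounds.
- (Caccioppoli.) For $0<\tau<r$, testing with $\zeta^2v$ for a cutoff $\zeta$ gives

$$\|\nabla v\|_{B_{r-\tau}}\le C\tau^{-1}\|v\|_{B_r}+C\min\{\tau\|Lv\|_{B_r},\ \|Lv\|_{-1,r}\}. \tag{12}$$

No constant below depends on third or higher derivatives of $\Phi$ and $\Psi$.

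The pointwise inequality in the next proof is a strict form of Prékopa's theorem for $\ln\det$. We obtain it by the computation of Brascamp and Lieb [4], in the variational form of [2]. The Hodge–Riemann relations of Ross and Toma [16] are closely related algebraic statements.

**LEMMA 3.** For every $v\in C_c^\infty(\mathbb R^d)$ we have $\|D^2v\|\le C\|Lv\|$. Consequently, for $0<\tau<r$ and $v$ smooth in $B_r$,

$$\|D^2v\|_{B_{r-\tau}}+\tau^{-1}\|\nabla v\|_{B_{r-\tau}}\le C\|Lv\|_{B_r}+C\tau^{-2}\|v\|_{B_r}. \tag{13}$$

The same holds for balls with any center.

**PROOF.** Fix a point $y$, and let $M=D^2v(y)$ and $W=D^2w(y)$. For symmetric matrices put $(P,Q)_t=\operatorname{tr}(S_t^{-1}PS_t^{-1}Q)$, with norm $|\cdot|_t$. Let $m(t)=\operatorname{tr}(S_t^{-1}M)$. Write $\langle\cdot\rangle$ for the average over $[0,1]$ with density $\pi(t)=\rho_t/\bar\rho$. Then

$$\langle m\rangle=Lv/\bar\rho,\qquad m'=-(W,M)_t,\qquad(\pi'/\pi)'=-|W|_t^2 .$$

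Define $a(t)$ by $(a\pi)'=(\langle m\rangle-m)\pi$ and $a(0)=0$. Then $a(1)=0$, and integration by parts gives

$$\langle m^2\rangle-\langle m\rangle^2=\langle am'\rangle .$$

Differentiating $m-\langle m\rangle=-a'-a\pi'/\pi$ gives $m'=-(a'\pi)'/\pi+a|W|_t^2$. Hence also

$$\langle am'\rangle=\langle a'^2\rangle+\langle a^2|W|_t^2\rangle .$$

So the variance of $m$ equals $2\langle am'\rangle-\langle a'^2\rangle-\langle a^2|W|_t^2\rangle$, and

$$\langle|M|_t^2-m^2\rangle+\langle m\rangle^2=\langle|M+aW|_t^2\rangle+\langle a'^2\rangle\ge c|M|^2. \tag{14}$$

The last step uses $c\le\pi\le C$, $|W|\le C$ and $\int_0^1a^2\le\int_0^1a'^2$.

For all real $s$ we have $\int\operatorname{cof}(S_t+sD^2v):D^2v\,dy=0$, because the cofactor matrix is divergence-free. Differentiating at $s=0$ gives

$$\int\rho_t\,(m^2-|M|_t^2)\,dy=0\qquad\text{for every }t.$$

Multiply (14) by $\bar\rho$ and integrate in $y$. The first term disappears, leaving $\int(Lv)^2/\bar\rho\ge c\|D^2v\|^2$.

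For (13), apply this inequality to $\zeta v$, where $\zeta=1$ on $B_{r-\tau}$ and $\zeta$ is supported in $B_{r-\tau/2}$. Then use (12). ∎

**LEMMA 4.** Let $1\le r\le4$ and $0<\tau\le1/2$. There is a smooth function $v$ on $B_r$ such that $Lv=0$ in $B_{r-\tau}$ and

$$\|w-v\|_{B_r}\le C\tau^{-2}\|f\|_{-2,r}.$$

**PROOF.** Take $\zeta$ as in the preceding proof. Solve $Lu=\zeta f$ and then $L\phi=u$ in $B_r$, both with zero boundary values. By (13), $\|D^2(\zeta\phi)\|\le C\tau^{-2}\|u\|$. Therefore

$$\|u\|^2=\int uL\phi=\int\zeta\phi f\le C\tau^{-2}\|f\|_{-2,r}\|u\| .$$

Put $v=w-u$. ∎

Define

$$\mathcal E(v,r)=r^{-d/2}\min_{P\text{ affine}}\|v-P\|_{B_r},\qquad\operatorname{osc}(r)=\min_{a\in\mathbb R}\|w-a\|_{B_r}.$$

The next proof combines Widman's hole-filling argument [18] with Campanato's iteration.

**LEMMA 5.** There is a number $\gamma=\gamma(d,\lambda,\Lambda)$, with $1<\gamma<2$ if $d=2$ and $\max(0,2-d/2)<\gamma<1$ if $d\ge3$, such that for all dyadic $r\le1$

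$$\mathcal E(w,r)\le Cr^\gamma\mathcal E(w,1)+C\sum_{r\le s\le1}(r/s)^\gamma N_2(f,s). \tag{15}$$

**PROOF.** Take $v$ from Lemma 4 with $r=1$ and $\tau=1/2$. For $s\le1/8$ apply Lemma 3 to $\zeta(v-P)$, where $P$ is affine, $\zeta=1$ on $B_s$, and $\zeta$ is supported in $B_{2s}$. The function $L(\zeta(v-P))$ is supported in the annulus $B_{2s}\setminus B_s$. Choose $P$ so that $v-P$ and its gradient have mean zero there. Two applications of Poincaré's inequality give

$$\|D^2v\|_{B_s}^2\le C\big(\|D^2v\|_{B_{2s}}^2-\|D^2v\|_{B_s}^2\big).$$

Thus halving the radius multiplies $\|D^2v\|^2$ by at most $C/(C+1)$. Together with (13), this gives $\|D^2v\|_{B_s}\le Cs^\epsilon\mathcal E(v,1)$ for some $\epsilon>0$. Hence

$$\mathcal E(v,s)\le Cs^{2-d/2+\epsilon}\mathcal E(v,1).$$

The De Giorgi–Nash estimate, applied to $v$ minus an affine function, gives such a bound with a positive exponent in every dimension. So $\mathcal E(v,s)\le Cs^{\gamma'}\mathcal E(v,1)$ for some $\gamma'>\max(0,2-d/2)$. By Lemma 4,

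$$\mathcal E(w,s)\le Cs^{\gamma'}\mathcal E(w,1)+Cs^{-d/2}N_2(f,1).$$

Choose $\gamma<\gamma'$ in the stated range, and a dyadic $s_0\le1/8$ with $Cs_0^{\gamma'}\le s_0^\gamma$. The scaling $\Phi\mapsto r^{-2}\Phi(r\,\cdot)$, $\Psi\mapsto r^{-2}\Psi(r\,\cdot)$ preserves (10). It yields

$$\mathcal E(w,s_0r)\le s_0^\gamma\mathcal E(w,r)+CN_2(f,r).$$

Iterate, and use $\mathcal E(w,r')\le C\mathcal E(w,r)$ for $s_0r\le r'\le r$. ∎

**LEMMA 6.** Suppose also that $|\nabla\Phi(0)|+|\nabla\Psi(0)|\le C$. Then

$$\operatorname{osc}(1)\le C\delta,\qquad\text{where }\delta=\|f\|_{-2,4}+\|e\|_{-2,4}. \tag{16}$$

**PROOF.** Since $\operatorname{osc}(3)\le C$, we may assume that $\delta$ is small. Put $\mu=2+d/2$. For $y_0\in B_3$ and $0<s\le1$, let $\chi\ge0$ be a smooth function supported in $B_s(y_0)$, with

$$\int\chi=1,\qquad\chi\le Cs^{-d},\qquad\|D^2\chi\|\le Cs^{-\mu}.$$

On this ball,

$$e-f\nabla\Phi(y_0)=\rho_1\nabla w+f\,(\nabla\Phi-\nabla\Phi(y_0))=\rho_1\nabla w(y_0)+O(s).$$

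Integrating against $\chi$ gives $|\nabla w(y_0)|\le C(s+s^{-\mu}\delta)$. This settles the case $\delta=0$. Otherwise it gives the preliminary bound

$$\sup_{B_3}|\nabla w|\le C\delta_1,\qquad\delta_1=\delta^{1/(\mu+1)}. \tag{17}$$

For smooth $u$ define the vector

$$T(u)=\int_0^1\!\!\int\chi\,\big(\rho_t\nabla u+(A_t:D^2u)\nabla\Phi_t\big)\,dy\,dt .$$

For $u=w$ the bracket is $\partial_t(\rho_t\nabla\Phi_t)$, so $T(w)=\int\chi e$. Integrate by parts twice, using $\operatorname{div}A_t=0$ and $S_tA_t=\rho_tI$. The term $\chi\rho_t\nabla u$ cancels at the first step, and we obtain

$$T(u)=\int_0^1\!\!\int u\,\big(\rho_t\nabla\chi+(A_t:D^2\chi)\nabla\Phi_t\big)\,dy\,dt. \tag{18}$$

Now let $1\le r-3\tau<r\le3$ and $0<s\le\tau\le1/2$. Take $v$ from Lemma 4, and let $y_0\in B_{r-3\tau}$. Applying (18) to $w-v$ gives

$$|T(v)|\le|T(w)|+|T(w-v)|\le Cs^{-\mu}\tau^{-2}\delta .$$

On the other hand, $Lv=0$ on the support of $\chi$, and $\nabla\Phi_t=\nabla\Phi+t\nabla w$. Hence

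$$T(v)=\int\chi\bar\rho\,\nabla v+\int\chi\Big(\int_0^1tA_t\,dt:D^2v\Big)\nabla w .$$

Let $[\,\cdot\,]$ denote the root mean square over $B_s(y_0)$. Poincaré's inequality gives $[\nabla v]\le C|\int\chi\bar\rho\nabla v|+Cs[D^2v]$. With (17) it follows that

$$[\nabla v]\le C(s+\delta_1)[D^2v]+Cs^{-\mu}\tau^{-2}\delta .$$

Cover $B_{r-3\tau}$ by such balls with bounded overlap. Squaring and summing gives

$$\|\nabla v\|_{B_{r-3\tau}}\le C(s+\delta_1)\|D^2v\|_{B_{r-2\tau}}+Cs^{-\mu}\tau^{-2}\delta .$$

By (13) and Lemma 4, $\|D^2v\|_{B_{r-2\tau}}\le C\tau^{-2}(\operatorname{osc}(r)+\tau^{-2}\delta)$. Using Poincaré's inequality and Lemma 4 once more, we get, with some $C_1\ge1$,

$$\operatorname{osc}(r-3\tau)\le C_1\tau^{-2}(s+\delta_1)\operatorname{osc}(r)+Cs^{-\mu}\tau^{-4}\delta. \tag{19}$$

Put

$$\tau_i=\frac1{3i^2},\qquad s_i=\frac{\tau_i^2}{4C_1},\qquad R_0=1,\qquad R_i=R_{i-1}+3\tau_i<3,$$

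and let $J=\lceil\log_2(1/\delta)\rceil$. For small $\delta$ we have $\delta_1\le s_i$ for all $i\le J$. For these $i$, (19) gives

$$\operatorname{osc}(R_{i-1})\le\tfrac12\operatorname{osc}(R_i)+Ci^{4\mu+8}\delta .$$

Therefore $\operatorname{osc}(1)\le2^{-J}\operatorname{osc}(3)+C\delta\sum_i2^{-i}i^{4\mu+8}\le C\delta$. ∎

**REMARK 1.** Lemmas 5 and 6, and (12) for $w$ minus an affine function, remain valid for $C^{1,1}$ functions satisfying (10) almost everywhere. Indeed, mollification by a nonnegative kernel preserves (10), and $w,\nabla w,f,e$ converge locally in $L^2$.

## 3 Lower Bounds for the Error

In this section the errors are independent with law $N(0,\sigma^2I)$, and the procedure may know this. For small $\sigma>0$ such errors satisfy (5).

**THEOREM 1.** Let $n\ge2$, and consider any procedure.

a) For each of the classes $\mathcal G_\beta$ and $\mathcal P_\beta$,

$$\sup_G\mathsf E|\hat\theta_n-\theta|\ge c\,r_n,$$

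where $r_n$ is the corresponding entry of the table in Section 1. Here $c$ may also depend on $\sigma$.

b) There is an absolute constant $c_0>0$ such that in every dimension

$$\sup_{G\in\mathcal P_1}\mathsf E|\hat\theta_n-\theta|\ge c_0\Big(1-\frac\lambda\Lambda\Big)\min\{1,\ \sigma\sqrt d\,n^{-1/d}\}.$$

Part b) holds even if each $\xi_i$ is revealed after the $i$-th query.

**PROOF.** We use Le Cam's two-point method (cf. [17]). Put $a=(\lambda+\Lambda)/2$ and $\epsilon_0=(1-\lambda/\Lambda)/2$. Let

$$G_0(u)=au,\qquad G_1(u)=a(u+b(u)),$$

where $b\in C_c^\infty(B_1;\mathbb R^d)$ and the operator norm of $Db$ is at most $\epsilon_0$. Both maps satisfy (3). Their roots are $0$ and $\theta_1=-b(\theta_1)$, and $|\theta_1|\ge|b(0)|/2$.

a) Let $\varphi$ be the density of the errors. Given a query $x$, the variable $G_1^{-1}(Y)$ has density $\varphi(u-x)$ under $G_1$. Under $G_0$ its density is $\varphi(u+b(u)-x)\det(I+Db(u))$. Since $\sqrt\varphi$ is bounded and Lipschitz, the squared Hellinger distance between the two laws of $Y$ is at most

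$$C\int\big(|b|^2+|\det(I+Db)-1|^2\big), \tag{20}$$

uniformly in $x$.

Suppose that (20) is at most $1/n$. Integrating out the observations in reverse order shows that the laws of the whole experiment have Hellinger affinity at least $(1-1/(2n))^n\ge1/2$. Their common mass is then at least $1/8$. So one of the two mean errors is at least $|\theta_1|/16\ge|b(0)|/32$.

It remains to choose $b$. Let $\zeta\in C_c^\infty(B_1)$ be radial, with a fixed profile, and equal to $1$ for $|u|\le1/2$. Put $\psi_r(u)=u_1\zeta(u/r)$. Then $|\nabla\psi_r(0)|=1$ and $|D^j\psi_r|\le C_jr^{1-j}$. Below, $c$ is sufficiently small.

*Gradient maps, $d=1$.* Take $b=cn^{-1/2}\nabla\psi_1$.

*Gradient maps, $d\ge3$.* Take $b=ch^\beta\nabla\psi_h$. Then $|D^jb|\le C_jch^{\beta-j}$, which gives (4) by interpolation. The quantity (20) is at most $Cc^2h^{2\beta+d-2}$, and $|b(0)|=ch^\beta$. Choose $h=n^{-1/(2\beta+d-2)}$.

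*Gradient maps, $d=2$.* Let $J=\lceil\log_2n/(4\lceil\beta\rceil)\rceil$ and

$$b=c(nJ)^{-1/2}\sum_{i=0}^{J-1}\nabla\psi_{2^{-i}} .$$

The Hessians $D^2\psi_{2^{-i}}$ are supported in disjoint annuli and have equal $L^2$ norms. So (20) is at most $C\|Db\|^2\le Cc^2/n$. The derivatives of $b$ of orders $1,\dots,\lceil\beta\rceil$ are at most $Ccn^{-1/4}$, so (4) holds. Finally, $|b(0)|=c\sqrt{J/n}$.

*Monotone maps, $d\ge2$.* Let $u^*=(1/4,0,\dots,0)$. Let $Q_t$ rotate the point $u$ about $u^*$, in the first two coordinates, through the angle $t\zeta(2(u-u^*))$. Each sphere about $u^*$ is rotated rigidly, so $Q_t$ preserves volume. For small $t$, the map $Q_t-\mathrm{id}$ and each of its derivatives are $O(t)$, and $|Q_t(0)|\ge t/8$.

Take $b(u)=hQ_t(u/h)-u$ with $t=ch^{\beta-1}$. Again $|D^jb|\le C_jch^{\beta-j}$, and $|b(0)|\ge ch^\beta/8$. Now the determinant term in (20) vanishes, so (20) is at most $Cc^2h^{2\beta+d}$. Choose $h=n^{-1/(2\beta+d)}$.

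b) The operator norm of $D^2\psi_1$ is bounded by an absolute constant. We may therefore take $b=c\epsilon_0h\nabla\psi_h$ with an absolute $c$ and

$$h=\min\{1,\ \sigma\sqrt{d/\mathrm e}\,(2n)^{-1/d}\}.$$

The unit ball has volume at most $(2\pi\mathrm e/d)^{d/2}$. Hence, for every $x$,

$$\mathsf P(x+\xi\in B_h)\le\big(\mathrm eh^2/(d\sigma^2)\big)^{d/2}\le\frac1{2n}.$$

Run the two experiments with the same seeds and errors. With probability at least $1/2$, no perturbed point enters $B_h$, and then the outputs agree. One of the mean errors is thus at least $|\theta_1|/4\ge c\epsilon_0h/8$. ∎

## 4 Optimal Rate for Monotone Maps

We return to arbitrary errors satisfying (5). Since $|\theta|\le1$, it suffices to prove upper bounds for large $n$.

**THEOREM 2.** For every $n\ge2$ there is a procedure such that, for all $G\in\mathcal G_\beta$ and all errors satisfying (5),

$$\mathsf E|\hat\theta_n-\theta|\le\begin{cases}Cn^{-1/2},&d=1,\\ Cn^{-\beta/(2\beta+d)},&d\ge2.\end{cases}$$

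**PROOF.** For $d=1$ put, following [10],

$$\hat\theta_n=\frac1n\sum_{i=1}^n\frac{\mathbf 1\{x_i>0\}-\mathbf 1\{Y_i>0\}}{q(x_i)} .$$

We have $Y_i>0$ exactly when $x_i>\theta-\xi_i$. Given $\mathcal F_{i-1}$ and $\xi_i$, the $i$-th term therefore has mean $\theta-\xi_i$ and second moment at most $C(1+|\xi_i|)^{p-1}$. By (5), $\mathsf E|\hat\theta_n-\theta|^2\le C/n$.

For $d\ge2$ put $h=n^{-1/(2\beta+d)}$ and

$$(\hat a,\hat b)=\int\eta_h\,d\hat z,\qquad(a,b)=\int\eta_hz .$$

For large $n$ we have $a\ge a_0:=\Lambda^{-d}/2$. This follows from $\eta\ge0$ if $\beta=1$, and from the smoothness of $\rho$ if $\beta>1$.

Multiplying Taylor expansions shows that $(H(y)-H(0))\rho(y)$ equals a polynomial of degree at most $\lceil\beta\rceil-1$ without constant term, plus $O(|y|^\beta)$. Hence $|b-a\theta|\le Ch^\beta$. For $\hat\theta_n=\hat b/\max(\hat a,a_0)$ we have

$$a_0|\hat\theta_n-\theta|\le|\hat b-b|+|b-a\theta|+|\hat a-a| .$$

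By Lemma 1, the mean of the right side is at most $C(h^\beta+(nh^d)^{-1/2})\le Ch^\beta$. ∎

## 5 Optimal Rate for Gradient Maps

Now let $G=\nabla F$. Then $H=\nabla\Phi$, where the Legendre transform $\Phi$ of $F$ satisfies (10) almost everywhere. Thus

$$\theta=\nabla\Phi(0),\qquad z=z_\Phi,\qquad\text{where }z_\Psi:=(1,\nabla\Psi)\det D^2\Psi .$$

**THEOREM 3.** For every $n\ge2$ there is a procedure such that, for all $G\in\mathcal P_\beta$ and all errors satisfying (5),

$$\mathsf E|\hat\theta_n-\theta|\le\begin{cases}C(\ln n/n)^{1/2},&d=2,\\ Cn^{-\beta/(2\beta+d-2)},&d\ge3.\end{cases}$$

**PROOF.** We first fit a potential to $\hat z$. Mollify all potentials $\Phi$ arising from $\mathcal P_\beta$ by a nonnegative kernel, at all radii at most $1$. From the resulting family choose a sequence that is dense in it for the norm of $W^{2,2}(B_5)$. Its members are smooth, satisfy (10), and have $\beta$-smooth gradients. The true $z$ is an $L^2(B_5)$ limit of functions $z_\Psi$ with $\Psi$ in this sequence.

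Below we specify a dyadic $h$ and a seminorm $\mathcal N$, which is a finite positive combination of the quantities $N_k(\cdot,r)$. Let $\Psi$ be the first member of the sequence for which $\mathcal N((z_\Psi-\hat z)*\eta_h)$ is within $1/n$ of the infimum over the sequence.

Use the notation of Section 2 for this $\Psi$ and the true $\Phi$, and put $\nu=z_\Psi-z=(f,e)$. The triangle inequality gives

$$\Delta:=\mathcal N(\nu)\le2\,\mathcal N\big((\hat z-z)*\eta_h\big)+\frac1n+\mathcal N(\nu-\nu*\eta_h). \tag{21}$$

Let $P_r$ be the best affine approximation of $w$ in $L^2(B_r)$.

*The case $d\ge3$.* Take $h\asymp n^{-1/(2\beta+d-2)}$, take $\gamma$ from Lemma 5, and put

$$\mathcal N(\nu)=\sum_{h\le r\le4}(h/r)^\gamma N_2(\nu,r),\qquad\hat\theta_n=\nabla\Psi(0).$$

Since $\gamma>\max(0,2-d/2)$, Lemma 2 and (21) give

$$\mathsf E\Delta\le C\big(n^{-1/2}h^{2-d/2}+n^{-1}+h^{\beta+1}\big)\le Ch^{\beta+1}.$$

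By Lemma 6, $\operatorname{osc}(1)\le Ch^{-\gamma}\Delta$. Lemma 5 then gives

$$\mathcal E(w,r)\le C(r/h)^\gamma\Delta\qquad\text{for dyadic }h\le r\le1.$$

We have $|\nabla P_1|\le C\operatorname{osc}(1)$ and $|\nabla P_r-\nabla P_{r/2}|\le C\mathcal E(w,r)/r$. Summing, and using $\gamma<1$, we obtain $|\nabla P_h|\le C\Delta/h$. Consequently

$$\Big|\int\eta_h\nabla w\Big|\le|\nabla P_h|+\Big|\int(w-P_h)\nabla\eta_h\Big|\le\frac{C\Delta}h .$$

Since $\nabla w$ is $\beta$-smooth, $\int\eta_h\nabla w$ differs from $\nabla w(0)=\hat\theta_n-\theta$ by at most $Ch^\beta$. Thus $\mathsf E|\hat\theta_n-\theta|\le Ch^\beta$.

*The case $d=2$.* As $\mathcal P_\beta\subset\mathcal P_1$, we may take $\beta=1$. It suffices to construct a procedure with $2n$ observations. The first $n$ determine $\Psi$, and the others supply a correction.

Take $h\asymp n^{-1/2}$ with $h\le1/128$. Fix $0<\kappa<\min(\gamma-1,1/6)$, and put

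$$\mathcal N(\nu)=N_2(\nu,4)+\sum_{h\le r\le1}(h/r)^\kappa N_1(\nu,r).$$

Let $Z=1+\Delta/h$. Lemma 2, (21) and Minkowski's inequality give $\mathsf EZ^2\le C$. Lemma 6 gives $\operatorname{osc}(1)\le CZh$.

For dyadic $h\le r\le1$ we have $N_1(f,r)\le Zh(r/h)^\kappa$. Since $\gamma>1+\kappa$, Lemma 5 gives $\mathcal E(w,r)\le CZhr(r/h)^\kappa$. For $u=w-P_r$, inequality (12) now yields

$$a_r:=\|\nabla u\|_{B_{r/2}}\le CZhr(r/h)^\kappa .$$

The function $\nabla u$ is Lipschitz with constant $C$, and $S:=\sup_{B_{r/2}}|\nabla u|\le Cr$. So $|\nabla u|\ge S/2$ on a subset of $B_{r/2}$ of area at least $cS^2$. It follows that $S\le Ca_r^{1/2}$, and therefore

$$\big\||\nabla u|^2\big\|_{B_{r/2}}\le Ca_r^{3/2}.$$

In the sense of distributions,

$$\det D^2w=\det D^2u=\partial_{12}(\partial_1u\,\partial_2u)-\tfrac12\partial_{11}\big((\partial_2u)^2\big)-\tfrac12\partial_{22}\big((\partial_1u)^2\big).$$

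As $\kappa<1/6$, we conclude that for every $\psi\in C_c^\infty(B_{r/2})$

$$\Big|\int\psi\det D^2w\Big|\le Ca_r^{3/2}\|D^2\psi\|\le CZ^{3/2}h\,(h/r)^{1/4}\,r^2\|D^2\psi\|. \tag{22}$$

We now construct the correction to the $j$-th coordinate, $j=1,2$. Let $L'v=A_1:D^2v$. This is the operator (11) for the pair $(\Psi,\Psi)$. Hence Lemma 3 applies to it, and it is known after $n$ steps. Let $\phi$ solve

$$L'\phi=-\partial_j\eta_h\ \text{ in }B_1,\qquad\phi=0\ \text{ on }\partial B_1 .$$

Fix $\zeta\in C_c^\infty(B_{1/8})$ equal to $1$ on $B_{1/16}$.

To bound $\phi$, solve $L'v=\phi$ in $B_1$ with zero boundary values. By (13), $\|\zeta v\|_{W^{2,2}}\le C\|\phi\|$. Therefore

$$\|\phi\|^2=\int\eta_h\,\partial_j(\zeta v)\le C\|\phi\|\Big(\int\frac{|\hat\eta(h\omega)|^2}{1+|\omega|^2}\,d\omega\Big)^{1/2},$$

which gives the nonrandom bound

$$\|\phi\|\le C\sqrt{\ln n}. \tag{23}$$

Define

$$\hat\theta^{(j)}=\partial_j\Psi(0)-\int\zeta\phi\det D^2\Psi+\frac1n\sum_{i=n+1}^{2n}\frac{(\zeta\phi)(Y_i)}{q(x_i)} .$$

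By Lemma 1 and (23), the last term differs from $\int\zeta\phi\rho$ by at most $C\sqrt{\ln n/n}$ in mean. In dimension two, $f=L'w-\det D^2w$. The rest of the error is therefore

$$\Big(\partial_jw(0)-\int\zeta\phi\,L'w\Big)+\int\zeta\phi\det D^2w. \tag{24}$$

Write $L'(\zeta\phi)=-\partial_j\eta_h+g$, where $g=2\langle A_1\nabla\zeta,\nabla\phi\rangle+\phi L'\zeta$. The function $g$ is supported in $\{1/16\le|y|\le1/8\}$. Since $L'\phi=0$ outside $B_h$, (13) gives $\|g\|\le C\|\phi\|$. For any constant $a$,

$$\int\zeta\phi\,L'w=\int\eta_h\partial_jw+\int(w-a)g .$$

The first term of (24) is thus at most $Ch+C\operatorname{osc}(1)\|\phi\|\le CZh\sqrt{\ln n}$ in absolute value.

For the second term put $\zeta_r=\zeta(\cdot/r)$. Decompose $\zeta\phi=\sum_{64h\le r\le1}\psi_r$, where

$$\psi_{64h}=\zeta_{64h}\phi,\qquad\psi_r=(\zeta_r-\zeta_{r/2})\phi\quad(r>64h).$$

Each $\psi_r$ is supported in $B_{r/2}$. For $r>64h$, its support lies in $\{r/32\le|y|\le r/8\}$, at distance at least $r/64$ from $B_h$. Applying (13) on a covering of this annulus gives $r^2\|D^2\psi_r\|\le C\|\phi\|$. For $r=64h$, (13) gives the same bound with the additional term $Ch^2\|\nabla\eta_h\|\le C$. By (22) and (23),

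$$\Big|\int\zeta\phi\det D^2w\Big|\le CZ^{3/2}h\sqrt{\ln n}\sum_{r\ge h}(h/r)^{1/4}\le CZ^{3/2}h\sqrt{\ln n}.$$

Since $\mathsf EZ^2\le C$ and $h\asymp n^{-1/2}$, the theorem follows. ∎

**REMARK 2.** The design does not depend on $n$. We may therefore recompute the estimate at the times $n=2^k$ and keep it fixed between them. By Theorems 2 and 3, for every $\varepsilon>0$ the series

$$\sum_k\frac{|\hat\theta_{2^k}-\theta|}{k^{1+\varepsilon}\,r_{2^k}}$$

has finite mean. Hence the resulting estimates converge to $\theta$ almost surely, with error $o(r_n\ln^{1+\varepsilon}n)$.

The following example shows that randomization is necessary under (5). In particular, no nonrandomized choice of the steps in (2) can replace our procedures.

**EXAMPLE.** Take $G_0,G_1\in\mathcal P_\beta$ from the proof of Theorem 1, with $b=ch^\beta\nabla\psi_h$ for a fixed $h\le1$ satisfying $(2h)^p\le K$. These maps have different roots and agree outside $B_h$.

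For a procedure that ignores its seeds, $x_i$ is $\mathcal F_{i-1}$-measurable. Put $\xi_i=0$ if $|x_i|\ge h$. Otherwise let $\xi_i=\pm(2h,0,\dots,0)$ with equal probabilities. These errors satisfy (5), and $x_i+\xi_i$ never lies in $B_h$. The observations under $G_0$ and $G_1$ are then identical, so the procedure cannot converge to the root for both maps.
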